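# Capacity of the energy saving Hebb rule when strengthening and weakening have different costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Heerema and van Leeuwen obtained a Hebb rule by minimizing the energy of each learning step. Their rule lets a neuron with $N$ synapses store up to $N$ patterns. We ask what remains of this capacity if strengthening and weakening have different quadratic costs, in a ratio that varies from synapse to synapse. A single number $\sigma$ measures the variation.

For $p$ random patterns of mean activity $a$ and large $N$, we prove a sharp threshold at $p^2/(N-p)=\pi(1-a)/(2a\sigma^2)$. We assume that $p/N$ has a limit below one, that no few synapses dominate, and, if $p$ is proportional to $N$, that the costs vary little between synapses.

Below the threshold, the local rule with a small learning rate converges from all initial weights. Above it, no sequence of energy minimizing steps on these patterns solves the fixed point equations from zero initial weights, whatever the order and size of the steps.

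For fixed $\sigma>0$ the capacity is thus of order $\sqrt N$. Replacing the equations by inequalities then gains only a constant factor, which we determine.

## 1. Introduction

A synapse needs energy in order to change. Heerema and van Leeuwen [1] proposed that a neuron, shown a pattern, makes the cheapest change of its weights that stores it. For a quadratic cost they found a rule of Hebb's type, together with a local approximation to it. Extending an argument of Diederich and Opper [2], they showed that repeated learning leads to the pseudo-inverse solution. Saving energy therefore costs no capacity in their model.

The postulates of [1] are that the cost is differentiable, zero for no change, and positive otherwise. Its expansion in a power series adds a further assumption, namely that a small increase of a weight costs as much as an equal decrease. The postulates themselves allow a cost $c_j^+(\Delta w_j)^2$ for strengthening synapse $j$ and $c_j^-(\Delta w_j)^2$ for weakening it. These are different biochemical processes, and the ratio $c_j^+/c_j^-$ need not be the same at all synapses. How many patterns can then be stored by energy saving steps?

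Our answer, for large $N$ and under the conditions (H1)–(H3) of section 2, is the threshold

$$
p_c=\frac{2N}{1+\sqrt{1+\dfrac{8a\sigma^2N}{\pi(1-a)}}}\;. \tag{1}
$$

Here $N$ is the number of adaptable synapses and $a$ is the mean activity of the random patterns. The number $\sigma$, defined in (5), measures the spread of the ratios $c_j^+/c_j^-$ and vanishes precisely when they are all equal. The value $p_c\simeq N$ of [1] survives only if $\sigma\ll N^{-1/2}$. For fixed $\sigma$, the threshold grows as $\sqrt N$. With $N=10^4$ and $a=0.2$, formula (1) gives about $2200$ for $\sigma=0.1$ and about $800$ for $\sigma=0.3$.

The cause is that a weakening step does not undo a strengthening step. Synapses that are comparatively cheap to strengthen creep upwards, and the others creep downwards. This disturbs the stored patterns, and repairing them causes more creep.

In section 4 we show that the local rule wins this race below the threshold, if it learns slowly enough. In section 5 we show that above the threshold a certain linear combination of the potentials increases in every possible step, although storage from zero weights requires it to decrease. The obstruction therefore applies even to a teacher who knows all patterns and costs and chooses the steps at will. Section 6 treats the weaker demand that the stability coefficients be at least $\kappa$.

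Unequal responses to upward and downward changes have been studied for analog hardware. The splitting of a step into an odd and an even part, which we use in (6), and the resulting drift are known from Gokmen and Haensch [3] and Wu et al. [4]. The closest results we know are those of [5, 6]. There the drift acts as a penalty proportional to the mean absolute stochastic gradient at the optimum. That quantity is zero in our problem, because all patterns can be fitted exactly, and those results give no limit on the number of patterns.

In neural modelling, Fusi and Abbott [7] showed that an imbalance between strengthening and weakening shortens the memory of bounded synapses. Here the weights are unbounded and rehearsal is unlimited. The loss is also far greater than that caused by prescribing the signs of the weights, which only halves Gardner's capacity [8, 9].

As in [1], we disregard Dale's law, bounds on the weights, and any dependence of the costs on the present weights. The neurons of a network then learn independently, and we consider one of them.

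## 2. Neuron model and energy saving steps

**Fixed points.** In pattern $\mu=1,\dots,p$ the neuron receives inputs $\xi_1^\mu,\dots,\xi_N^\mu$ and should have activity $\xi_0^\mu$. All these variables are independent. They equal $1$ with probability $a$ and $0$ otherwise. We fix $a\in(0,1)$, a firing threshold $\theta$ and a margin $\kappa>0$.

Put $\zeta_\mu=2\xi_0^\mu-1$. The potentials are $h_\mu=\sum_{j=1}^Nw_j\xi_j^\mu$, and the stability coefficients are $\gamma_\mu=\zeta_\mu(h_\mu-\theta)$. The fixed point equations of [1] are $\gamma_\mu=\kappa$ for all $\mu$, or

$$
r:=\theta\mathbf 1+\kappa\zeta-h=0 , \tag{2}
$$

where $\mathbf 1=(1,\dots,1)\in\mathbb R^p$. Note that $|r_\mu|=|\gamma_\mu-\kappa|$.

**Energy.** A change of the weights costs $\sum_jf_j(\Delta w_j)$, where

$$
f_j(x)=c_j^+x^2\quad(x\ge0),\qquad f_j(x)=c_j^-x^2\quad(x\le0). \tag{3}
$$

The positive numbers $c_j^\pm$ do not depend on the patterns. We define

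$$
d_j^\pm=\frac{1/c_j^\pm}{N^{-1}\sum_l1/c_l^\pm}, \tag{4}
$$

$$
m_j=\frac{d_j^++d_j^-}2,\qquad b_j=\frac{d_j^+-d_j^-}2,\qquad \sigma^2=\frac1N\sum_jb_j^2 . \tag{5}
$$

Thus $\sum_jm_j=N$ and $\sum_jb_j=0$.

The cost is strictly convex and differentiable. The cheapest way of changing $h_\mu$ by a prescribed amount is therefore given by the Lagrange condition $f_j'(\Delta w_j)=\text{const}\cdot\xi_j^\mu$. Its solution is

$$
\Delta w_j=\frac{\lambda\,d_j^\pm\,\xi_j^\mu}{Na}=\frac{(\lambda m_j+|\lambda|b_j)\,\xi_j^\mu}{Na}, \tag{6}
$$

where $\lambda$ is real and $\pm$ is its sign. We call any sequence of steps (6) an *energy saving process*. The choices of $\mu$ and $\lambda$ may depend on all patterns and costs. A cost $c_j^\pm|x|^q$ with $q>1$ gives the same steps, with $(c_j^\pm)^{-1/(q-1)}$ in place of $1/c_j^\pm$ in (4).

**Learning rules.** Let $\Xi$ be the $p\times N$ matrix of inputs, and introduce the symmetric matrices

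$$
M=\frac{\Xi\,\mathrm{diag}(m)\,\Xi^T}{Na},\qquad B=\frac{\Xi\,\mathrm{diag}(b)\,\Xi^T}{Na}.
$$

If $e_\mu$ is the $\mu$-th unit vector, the step (6) changes the potentials by

$$
\Delta h=\lambda Me_\mu+|\lambda|Be_\mu . \tag{7}
$$

The *non-local rule* stores the presented pattern at once. The *local rule* uses a constant rate $\eta>0$. They are, respectively,

$$
\lambda=\frac{r_\mu}{(M\pm B)_{\mu\mu}},\qquad\qquad \lambda=\eta\,r_\mu , \tag{8}
$$

where $\pm$ is the sign of $r_\mu$. For $d_j^\pm=1$ these are the two rules of [1].

**Large neurons.** We let $N\to\infty$ and allow $p$ and the costs to depend on $N$. For $p<N$ put

$$
\rho_N=\sigma p\,\sqrt{\frac{2a}{\pi(1-a)(N-p)}}\;. \tag{9}
$$

This increases with $p$ and equals one at $p=p_c$. Our conditions are the following.

- **(H1)** $\sigma>0$, and there is a constant $D$ such that $d_j^\pm\le D$ and $|b_j|\le D\sigma$ for all $j$.
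- **(H2)** $\liminf p/\sqrt N>0$, $\;p/N\to\alpha<1$, and $\rho_N\to\rho\in[0,\infty]$.
- **(H3)** If $\alpha>0$, then $\max_j|m_j-1|\to0$.

All estimates below hold with probability tending to one, uniformly in $\mu$. Limits and the symbol $o(\cdot)$ are meant in probability. Positive constants $c,C$ do not depend on $N$. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $|x|$ for the vector with entries $|x_\mu|$.

## 3. The correlation matrices

In this section we assume (H1)–(H3) with $\rho<\infty$, so that $\sigma p\le C\sqrt N$. Let $Z$ be the matrix with entries $\xi_j^\mu-a$, and let $z^\mu$ be its rows. The matrix $T=\mathrm{diag}(m)-mm^T/N$ annihilates constant vectors and satisfies $0\le T\le DI$. Using this and $\sum_jb_j=0$, we obtain the identities

$$
M=a\,vv^T+S,\qquad B=g\mathbf 1^T+\mathbf 1g^T+F, \tag{10}
$$

where

$$
v=\mathbf 1+\frac{Zm}{Na},\qquad S=\frac{ZTZ^T}{Na},\qquad g=\frac{Zb}N,\qquad F=\frac{Z\,\mathrm{diag}(b)\,Z^T}{Na}.
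$$

Appendix A shows that

$$
\begin{gathered}
\|Z\|\le C\sqrt N,\qquad cI\le S\le CI,\qquad \|v-\mathbf 1\|\le C,\qquad \|v-\mathbf 1\|_\infty\to0,\\
\|g\|+\|F\|\le C/\sqrt p,\qquad \|g\|_\infty\le C\sqrt{\ln N}/p .
\end{gathered} \tag{11}
$$

Since $M^{-1}v=S^{-1}v/(1+a\,v\cdot S^{-1}v)$, it follows that

$$
\|M^{-1}\|\le C,\qquad \|M^{-1}v\|\le C/\sqrt p,\qquad \|M^{-1}\mathbf 1\|\le C . \tag{12}
$$

Hence $K:=M^{-1}B$ is nearly of rank one:

$$
\|K-k\mathbf 1^T\|\le C/\sqrt p,\qquad k:=M^{-1}g . \tag{13}
$$

Moreover $M_{\mu\mu}=v_\mu\to1$, and $\|Be_\mu\|\le\|g\|+\sqrt p\,|g_\mu|+\|F\|\to0$. Therefore

$$
(M\pm B)_{\mu\mu}\to1,\qquad \big((M\pm B)M^{-1}(M\pm B)\big)_{\mu\mu}\to1 . \tag{14}
$$

By (7) and (13), a step of unit size causes a creep whose repair calls for further steps of total size about $\|k\|_1$. This explains the threshold, because

$$
\|k\|_1\to\rho,\qquad \sqrt p\,\|k\|\to\rho\sqrt{\pi/2}. \tag{15}
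$$

We shall also use that $k$ lies close to an almost invariant subspace of $M$, all of whose vectors have the ratio of norms of a Gaussian vector. Precisely, for each $\varepsilon>0$ there is an orthogonal projection $P=I-Q$ such that

$$
\begin{gathered}
\|MP\|\le C,\qquad \|MP-PM\|\le C\varepsilon,\qquad \|Qk\|\le C\varepsilon/\sqrt p,\\
\|Px\|_1\le\big(\sqrt{2/\pi}+o(1)\big)\sqrt p\,\|x\|\quad\text{for all }x,
\end{gathered} \tag{16}
$$

with $C$ independent of $\varepsilon$. Both (15) and (16) are proved in appendix B.

## 4. Storage below the threshold

**Result 1.** *Assume (H1)–(H3) with $\rho<1$. With probability tending to one, the patterns are such that the weights converge to a solution of (2), from every initial value, in each of the following cases.*

1. *The local rule is used in cyclic order, with $\eta$ below a positive bound that may depend on $N$ and on the patterns.*
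2. *The local rule is used in random order, with $\eta\le\eta_0$, where $\eta_0>0$ does not depend on $N$.*
3. *The non-local rule is used in random order, and $\rho<1/\sqrt{2\pi}$.*

*Random order means independent uniform choices of $\mu$, and convergence is then almost sure.*

In each case we show that $\|r\|$, or its expectation over the order, decays geometrically. The sum of the $|\lambda|$ is then finite, so the weights converge.

### 4.1 Local learning

Put $\Lambda=4/(1-\rho)$ and

$$
V(r)=r\cdot Hr,\qquad H=M^{-1}+\Lambda\,QM^{-1}Q .
$$

From (13) and (16) we have, in operator norm,

$$
HM=I+\Lambda Q+O(\Lambda\varepsilon),\qquad HB=HMK=k\mathbf 1^T+O(\Lambda\varepsilon)+o(1).
$$

Consequently, for all $r$,

$$
r\cdot H(Mr+B|r|)\ge\big(1-C\Lambda\varepsilon-o(1)\big)\|r\|^2+\Lambda\|Qr\|^2-\|k\|\,\|r\|\,\|r\|_1 .
$$

Since $\|r\|_1\le\|Pr\|_1+\sqrt p\,\|Qr\|$, equations (15) and (16) give

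$$
\|k\|\,\|r\|_1\le(\rho+o(1))\|r\|+2\|Qr\| .
$$

We now use $2\|r\|\,\|Qr\|\le\Lambda^{-1}\|r\|^2+\Lambda\|Qr\|^2$ and fix $\varepsilon$ small enough. This yields

$$
r\cdot H(Mr+B|r|)\ge\tfrac12(1-\rho)\|r\|^2\qquad\text{for all }r. \tag{17}
$$

We also have $\|Px\|^2\le\|PMP\|\;x\cdot M^{-1}x$. Writing $Qx=x-Px$ and using (12), we get

$$
x\cdot M^{-1}x\le V(x)\le C\,x\cdot M^{-1}x\le C'\|x\|^2 . \tag{18}
$$

A step of the local rule takes $r$ to $r'=r-\eta(r_\mu M+|r_\mu|B)e_\mu$. The increment is a Lipschitz function of $r$ that vanishes at zero. A whole cycle therefore takes $r$ to $r-\eta(Mr+B|r|)$, up to an error at most $L\eta^2\|r\|$ for $\eta\le1$, where $L$ depends on $M$ and $B$. For small $\eta$, (17) and (18) show that every cycle reduces $V$ by a fixed factor. This proves case 1.

For random order, (14) and (18) give $V((M\pm B)e_\mu)\le C$. Averaging over $\mu$ and using (17), we find

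$$
\mathbb E_\mu V(r')\le V(r)-\frac{\eta(1-\rho)-C\eta^2}{p}\,\|r\|^2\le\Big(1-\frac{c\eta}p\Big)V(r)
$$

for $\eta\le\eta_0$. This proves case 2.

### 4.2 Non-local learning

Here we take $V_0(r)=r\cdot M^{-1}r$. By (14), $\lambda=(1+o(1))r_\mu$ and

$$
V_0(r')-V_0(r)=-2\lambda r_\mu-2|\lambda|(K^Tr)_\mu+(1+o(1))\lambda^2 .
$$

The average over $\mu$ is at most $-(1-2\|K\|-o(1))\|r\|^2/p$. By (13) and (15), $2\|K\|\to\rho\sqrt{2\pi}<1$. This proves case 3.

## 5. Failure above the threshold

**Result 2.** *Assume (H1)–(H3) with $1<\rho\le\infty$. There is a constant $c>0$ such that, with probability tending to one, every energy saving process started from $w=0$ satisfies*

$$
\frac1p\sum_\mu(\gamma_\mu-\kappa)^2\ge c\qquad\text{at all times.} \tag{19}
$$

*If the process follows either rule (8) and presents every pattern infinitely often, then $\|w\|\to\infty$.*

### 5.1 A quantity that can only increase

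We shall construct a vector $\phi$ with $\|\phi\|\le C\sqrt p$ such that

$$
(B\phi)_\mu\ge|(M\phi)_\mu|+c\qquad\text{for all }\mu, \tag{20}
$$

$$
\phi\cdot(\theta\mathbf 1+\kappa\zeta)\le-cp . \tag{21}
$$

This is a separating vector in the sense of Farkas' lemma. By (7) and (20), each step raises $\phi\cdot h$ by at least $c|\lambda|$, whatever the sign of $\lambda$. Starting from $h=0$ we therefore always have $\phi\cdot h\ge0$. Then $\phi\cdot r\le-cp$, and (19) follows from the Cauchy–Schwarz inequality.

Suppose that a rule (8) is used, that every pattern is presented infinitely often, and that $\sum|\lambda|$ is finite. Then $r$ converges and $\lambda\to0$, so the limit of $r$ is zero. This contradicts (19). Hence $\phi\cdot h\to\infty$, and so $\|w\|\to\infty$.

It suffices to construct $\phi$ for finite $\rho$. If $\rho=\infty$, we replace $b$ by $tb$, with $t\in(0,1)$ chosen to make $\rho_N=2$. This preserves (H1), leaves $M$ unchanged and turns $B$ into $tB$. A vector satisfying (20) for $tB$ also satisfies it for $B$.

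### 5.2 Construction

Let $\delta>0$ be small and fixed. Put $\chi(x)=\max(-1,\min(1,x/\delta))$ and $\tilde\zeta=\zeta-(2a-1)\mathbf 1$, and define

$$
s_\mu=(1-2\delta)\,\chi(pk_\mu)-\delta\tilde\zeta_\mu,\qquad \phi=M^{-1}s . \tag{22}
$$

Then $|(M\phi)_\mu|=|s_\mu|\le1$. By (12), both $\|\phi\|$ and $|\mathbf 1\cdot\phi|$ are at most $C\sqrt p$. From (10),

$$
(B\phi)_\mu=k\cdot s+g_\mu\,(\mathbf 1\cdot\phi)+(F\phi)_\mu .
$$

The second term tends to zero by (11). Appendix C shows that

$$
\|F\phi\|_\infty\to0 . \tag{23}
$$

For the first term, the inequality $x\chi(x)\ge|x|-\delta$ gives

$$
k\cdot s\ge(1-2\delta)(\|k\|_1-\delta)-2\delta\|k\|_1 .
$$

By (15), the limit of the right-hand side exceeds one if $\delta$ is small. This proves (20).

Next, the left-hand side of (21) equals

$$
O(\sqrt p)+\kappa(1-2\delta)\,\chi(pk)\cdot M^{-1}\tilde\zeta-\kappa\delta\;\tilde\zeta\cdot M^{-1}\tilde\zeta .
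$$

Given $\Xi$, the middle term has mean zero and variance at most $Cp$, so it is $o(p)$.

For the last term, let $x$ be the component of $\tilde\zeta$ orthogonal to $v$. Since $\tilde\zeta$ has independent centred entries and is independent of $v$, we have $\|x\|^2\ge cp$. The Cauchy–Schwarz inequality gives

$$
\tilde\zeta\cdot M^{-1}\tilde\zeta\ge\frac{(\tilde\zeta\cdot x)^2}{x\cdot Mx}=\frac{\|x\|^4}{x\cdot Sx}\ge c'p .
$$

This proves (21), and with it Result 2.

Since $M$ is invertible, weights solving (2) do exist above the threshold. Energy saving steps cannot reach them.

## 6. Inequalities instead of equations

For the storage of a pattern it is enough that $\gamma_\mu\ge\kappa$. We now determine how much this freedom is worth.

Let $X$ be a standard normal variable. Define $x_a$, $\ell$ and $\rho_*$ by

$$
(1-a)\,\mathbb E(X-x_a)_+=a\,\mathbb E(x_a-X)_+=\frac\ell2,\qquad \rho_*=\frac{\sqrt{2/\pi}}{\ell}. \tag{24}
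$$

The first equation has a unique solution by monotonicity. An equation of this form also occurs in Gardner's treatment of biased patterns [8]. One finds $\rho_*=2$ for $a=1/2$ and $\rho_*\approx2.7$ for $a=0.2$.

**Result 3.** *Assume (H1), $\sigma\sqrt N/\ln N\to\infty$, $p\le N^2$ and $p/p_c\to\rho\in(0,\infty]$. The probability that some energy saving process leads from $w=0$ to $\gamma_\mu\ge\kappa$ for all $\mu$ tends to one if $\rho<\rho_*$, and to zero if $\rho>\rho_*$.*

Suppose first that $\rho<\infty$. Then $p\ln N/N\to0$, and (H2) and (H3) hold with $\alpha=0$ and the same $\rho$. Write

$$
g_\mu=(1-a)\,\beta X_\mu/p,\qquad \beta=\sigma p\sqrt{\frac a{(1-a)N}}\;\to\;\rho\sqrt{\pi/2}.
$$

The $X_\mu$ are independent, have mean zero, variance one and bounded fourth moments, and are asymptotically normal by (H1). They are independent of $\zeta$. Averages over $\mu$ may therefore be evaluated by the law of large numbers. Note that $\beta\ell\to\rho/\rho_*$.

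Let $\psi$ be a vector whose entry $\psi_\mu$ depends on pattern $\mu$ only, with $\|\psi\|\le C\sqrt p$ and $\|\psi\|_\infty\le C\sqrt{\ln N}$. Appendix A shows that

$$
\|S\psi-(1-a)\psi\|_\infty+\|F\psi\|_\infty\to0 . \tag{25}
$$

By linearity, the same holds for combinations of finitely many such vectors with bounded random coefficients.

### 6.1 Storage for $\rho<\rho_*$

Every vector $h=Mu+Bn$ with $n\ge|u|$ can be reached. It suffices to present each pattern twice, with $\lambda=(u_\mu+n_\mu)/2$ and with $\lambda=(u_\mu-n_\mu)/2$. Put

$$
u_\mu^0=\zeta_\mu\big(\zeta_\mu(x_a-X_\mu)\big)_++\delta\tilde\zeta_\mu .
$$

By (24), the average of the $u^0_\mu$ tends to zero, and that of the $|u_\mu^0|$ is at most $\ell+2\delta+o(1)$. We fix $\delta>0$ so that $\ell+2\delta<\lim1/\beta$. Define $n=|u^0|+t_1\mathbf 1$ and $u=u^0+t_2\mathbf 1$ by

$$
\mathbf 1\cdot n=p/\beta,\qquad a\,v\cdot u=-(1-a)x_a-g\cdot n .
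$$

Then $c\le t_1\le C$, $\;g\cdot n=O(1)$ and $t_2\to0$. Hence $n\ge|u|$. From (10) and (25),

$$
h_\mu=(1-a)(X_\mu-x_a+u_\mu^0)+o(1).
$$

It follows that $\zeta_\mu h_\mu\ge(1-a)\,\delta\,(1-|2a-1|)-o(1)$ for all $\mu$. Multiplying $u$ and $n$ by a large constant gives $\gamma_\mu\ge\kappa$.

### 6.2 Failure for $\rho>\rho_*$

Choose $q_\pm>0$ such that $q_++q_-=2$ and

$$
q_-(1-a)\,\mathbb P(X>x_a)=q_+\,a\,\mathbb P(X<x_a).
$$

Put

$$
\phi_\mu^0=\begin{cases}q_-&\text{if }\zeta_\mu=-1\text{ and }X_\mu>x_a,\\ -q_+&\text{if }\zeta_\mu=1\text{ and }X_\mu<x_a,\\ 0&\text{otherwise.}\end{cases}
$$

The average of the $\phi^0_\mu$ tends to zero. By (24), the average of the $\phi_\mu^0X_\mu$ tends to $\ell$.

Define $\phi=\phi^0+t|\phi^0|$ by the condition $a\,v\cdot\phi=(1-a)(q_+-1)$. Then $t\to0$, so $\zeta_\mu\phi_\mu\le0$ for all $\mu$. Also $|\mathbf 1\cdot\phi|\le C\sqrt p$ by (11). Equations (10) and (25) give

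$$
(M\phi)_\mu=(1-a)(q_+-1+\phi_\mu^0)+o(1),\qquad (B\phi)_\mu=g\cdot\phi+o(1)=(1-a)\beta\ell+o(1).
$$

Since $|q_+-1+\phi^0_\mu|\le1<\lim\beta\ell$, condition (20) holds. Thus $\phi\cdot h\ge0$ at all times. If all $\gamma_\mu$ were at least $\kappa$, however, we would have

$$
\phi\cdot h=\theta\,\mathbf 1\cdot\phi-\sum_\mu|\phi_\mu|\gamma_\mu\le C\sqrt p-c\kappa p<0 .
$$

It remains to treat $\rho=\infty$. Carry out the same construction for the first $p'=\lceil2\rho_*p_c\rceil$ patterns, with $\Xi$, $v$, $g$ and $h$ now referring to these patterns only. Then $\phi\cdot h=x\cdot w$, where $x=\Xi^T\phi$ has norm at most $C\sqrt{Np'}$ and is independent of the remaining patterns.

By Hoeffding's inequality (appendix A), a step (6) with any of the remaining patterns changes $x\cdot w$ by

$$
\lambda\big(a\,v\cdot\phi+o(1)\big)+|\lambda|\big(g\cdot\phi+o(1)\big).
$$

This is non-negative, because $|a\,v\cdot\phi|\le1-a$ while $g\cdot\phi\to2(1-a)$. Hence not even the first $p'$ patterns can be stored. This completes the proof of Result 3.

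## 7. Summary

Energy saving learning is sensitive to a property of the cost that a power series expansion hides: whether the ratio of the costs of strengthening and weakening is the same at all synapses. Under (H1)–(H3), formula (1) separates the loads at which slow local learning succeeds from those at which every energy saving process from zero weights fails. For a fixed spread $\sigma$ the capacity is of order $\sqrt N$, for the fixed point equations and for the inequalities alike.

We have not found the exact threshold of the non-local rule. In random order it converges for $\rho<1/\sqrt{2\pi}$ and diverges from zero weights for $\rho>1$. In cyclic order we have proved only the divergence.

## Appendix A. Estimates for the correlation matrices

We use three standard facts.

**(i) Hoeffding's inequality.** If $z$ is a row or column of $Z$ and $x$ is independent of $z$, then $|z\cdot x|\le2\sqrt{\ln N}\,\|x\|$, except with probability at most $2N^{-8}$. We apply this to $O(N^2)$ pairs at a time.

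**(ii) Norm bound.** For $p\le N$ and a deterministic diagonal matrix $U$, with probability tending to one,

$$
\|ZUZ^T-a(1-a)(\mathrm{tr}\,U)I\|\le C\|U\|\sqrt{Np}.
$$

Indeed, for a unit vector $x$, the form $x\cdot ZUZ^Tx$ is a sum of $N$ independent subexponential terms. One applies Bernstein's inequality on a $1/4$-net of at most $9^p$ points, as in [10, section 4.6].

**(iii) The Marchenko–Pastur law.** Let $0<\alpha<1$ and $W=ZZ^T/(Na)$. The limiting eigenvalue distribution $\omega$ of $W$ has a positive density between the points $(1-a)(1\pm\sqrt\alpha)^2$, and

$$
\int t^{-1}\,d\omega(t)=\frac1{(1-a)(1-\alpha)}.
$$

The extreme eigenvalues of $W$ converge to these two points [11]. The spectral measure of $W$ at any deterministic unit vector converges to $\omega$, and that of $Z^TZ/(Na)$ converges to $(1-\alpha)\delta_0+\alpha\omega$ [12, theorem 1].

**Proof of (11).** Fact (ii) gives $\|Z\|\le C\sqrt N$, and hence $\|v-\mathbf 1\|\le C$. It also gives

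$$
\|F\|\le C\sigma\sqrt{p/N}\le C/\sqrt p .
$$

Fact (i) gives the two bounds in the maximum norm. The law of large numbers gives $\|g\|^2\le C\sigma^2p/N\le C/p$. It remains to consider $S$.

If $\alpha=0$, we apply (ii) with $U=\mathrm{diag}(m)$. The remaining rank one part of $S$ has norm $\|Zm\|^2/(N^2a)$, whose mean is at most $Cp/N$. By Markov's inequality,

$$
\|S-(1-a)I\|\le C\sqrt{p/N}. \tag{A1}
$$

If $\alpha>0$, let $\mathbf 1_N=(1,\dots,1)\in\mathbb R^N$ and $y=Z\mathbf 1_N/(N\sqrt a)$. By (H3),

$$
\|S-(W-yy^T)\|\to0,\qquad \|y\|\le C. \tag{A2}
$$

The number $y\cdot W^{-1}y$ is the squared length of the projection of $\mathbf 1_N/\sqrt N$ on the row space of $Z$. By (iii) it tends to $\alpha$. Therefore $W-yy^T\ge(1-\alpha-o(1))W\ge cI$, which completes (11).

**Proof of (25).** Let $\psi'$ be $\psi$ with its entry $\mu$ set to zero. It is independent of $z^\mu$. By (i),

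$$
|(S\psi')_\mu|=\frac{|z^\mu\cdot TZ^T\psi'|}{Na}\le C\sqrt{\frac{p\ln N}N}\to0,
$$

and the same bound holds for $(F\psi')_\mu$. The diagonal terms $(S_{\mu\mu}-1+a)\psi_\mu$ and $F_{\mu\mu}\psi_\mu$ obey it too, by (A1) and the bound on $\|F\|$.

## Appendix B. The Gaussian subspace

If $\alpha=0$, we define $W=(1-a)I$, $y=0$ and $\omega=\delta_{1-a}$. Then (A2) holds in both cases. Put $G=Zb/(\sigma\sqrt N)$, so that $g=\sigma G/\sqrt N$.

Let $f$ be bounded and piecewise continuous near the support of $\omega$. Put $x=f(W)G$ and $s_f^2=a\int tf(t)^2\,d\omega(t)$. We claim that

$$
\frac{\|x\|}{\sqrt p}\to s_f,\qquad \frac{\|x\|_1}p\to\sqrt{\frac2\pi}\,s_f,\qquad \mathbf 1\cdot x=o(p),\qquad y\cdot x=o(\sqrt p). \tag{B1}
$$

For $\alpha=0$ this follows from the law of large numbers. The $G_\mu$ are independent, centred and asymptotically normal, with variance $a(1-a)$ and bounded fourth moments. So let $\alpha>0$, and first let $f$ be a polynomial. Then $x=Ab/\sigma$, where $A=f(W)Z/\sqrt N$ has bounded norm.

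**The entries of $A$ are small.** Let $z_j$ be column $j$ of $Z$, and put $W_j=W-z_jz_j^T/(Na)$. We have

$$
WW_j^iz_j=W_j^{i+1}z_j+\frac{z_j\cdot W_j^iz_j}{Na}\,z_j .
$$

By induction, $f(W)z_j$ is a combination of finitely many vectors $W_j^iz_j$ with bounded coefficients. As $W_j$ is independent of $z_j$, fact (i) gives $\max_{\mu,j}|A_{\mu j}|\le C\sqrt{\ln N/N}$.

**Replacement of $b$.** We use a coupling due to Hájek [13]. Permuting the columns of $Z$ changes neither $W$ nor $y$. The law of $(W,y,G)$ is thus unchanged if the entries of $b$ are permuted at random.

Draw $b_1^*,\dots,b_N^*$ independently from the list of the $b_j/\sigma$, independently of $Z$. Arrange the list in the same rank order as $b^*$, breaking ties at random. This is a uniformly random arrangement. Its distance from $b^*$ is $o(\sqrt N)$, because both empirical distributions lie in $[-D,D]$ and their distribution functions differ uniformly by $o(1)$.

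Replacing $b/\sigma$ by $b^*$ therefore changes $x$ by $o(\sqrt p)$ in norm. It suffices to prove (B1) for $x=Ab^*$.

**The limits.** Given $Z$, the entry $x_\mu$ is a sum of independent centred terms that are uniformly small. Its variance is

$$
(AA^T)_{\mu\mu}=a\big(Wf(W)^2\big)_{\mu\mu}.
$$

These variances are bounded and identically distributed, and they tend to $s_f^2$ by (iii). By the central limit theorem, the conditional mean of $\|x\|_1/p$ tends to $\sqrt{2/\pi}\,s_f$. That of $\|x\|^2/p$ tends to $s_f^2$.

Both $\|x\|_1/p$ and $\|x\|/\sqrt p$ are convex functions of $b^*$, with Lipschitz constant at most $C/\sqrt p$. A convex $L$-Lipschitz function of independent variables in $[-D,D]$ has variance at most $4D^2L^2$ [14, theorem 3.17]. This gives the first two limits in (B1). The last two follow from $\mathbb E[(e\cdot x)^2\mid Z]\le C\|e\|^2$, applied to $e=\mathbf 1$ and $e=y$.

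**General $f$.** By polarization, the first limit for polynomials shows that the moments of the spectral measure of $W$ at $G/\sqrt p$ converge to those of $a\,t\,d\omega(t)$. This limit has compact support and no atoms. The first limit therefore holds for all piecewise continuous $f$. Applying it to the difference between $f$ and a polynomial close to $f$ in $L^2(\omega)$, we obtain the other three.

**Proof of (15).** Let $x'$ be the component of $x=f(W)G$ orthogonal to $v$. By (11) and (B1), $v\cdot x=o(p)$. Using (10), (A2) and (B1), we find, with errors measured in norm,

$$
x'=x+o(\sqrt p),\qquad Mx'=Sx'=Wx+o(\sqrt p). \tag{B2}
$$

For $f(t)=1/t$ this gives $M^{-1}G=W^{-1}G+o(\sqrt p)$, and $s_f^2=a/((1-a)(1-\alpha))$. Since $k=\sigma M^{-1}G/\sqrt N$, equation (15) follows from (B1) and (9).

**Proof of (16).** Divide a small neighbourhood of the support of $\omega$, bounded away from zero, into finitely many intervals $I_l$ of length at most $\varepsilon$ and positive $\omega$-measure. Choose $\tau_l\in I_l$ and put $x_l=1_{I_l}(W)G$. These vectors are orthogonal, and their norms are of order $\sqrt p$. Let $P$ project on the span of the $x_l'$.

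For $x=\sum_lt_lx_l$, equation (B2) gives $\|x'-x\|=o(\|x\|)$ and

$$
\Big\|Mx'-\sum_lt_l\tau_lx_l'\Big\|\le(\varepsilon+o(1))\|x\|,
$$

uniformly in the coefficients $t_l$. Hence $\|MP\|\le C$ and $\|QMP\|\le2\varepsilon$. The identity $MP-PM=QMP-PMQ$ then bounds the commutator.

The vector $M^{-1}G$ lies within $C\varepsilon\sqrt p$ of $\sum_lx_l'/\tau_l$. Since $\sigma/\sqrt N\le C/p$, this gives the bound on $Qk$.

Finally, the step functions on the intervals $I_l$ with $s_f=1$ form a compact set of fixed dimension. On this set the first two quantities in (B1) are Lipschitz functions of $f$, with constants independent of $N$. They therefore converge uniformly. Together with $\|x'-x\|=o(\|x\|)$, this gives the last line of (16).

## Appendix C. Removal of one pattern

We prove (23) by a leave-one-out argument. Delete row and column $\mu$ from $M$, invert, and restore the row and column as zeros. Call the result $R_\mu$. It does not depend on $z^\mu$. The proof of (12) applies to principal submatrices, so $\|R_\mu\|\le C$ and $\|R_\mu v\|\le C/\sqrt p$.

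For any vector $x$, the vector $MR_\mu x$ agrees with $x$ outside entry $\mu$. Hence

$$
M^{-1}x-R_\mu x=\big(x_\mu-(MR_\mu x)_\mu\big)M^{-1}e_\mu ,
$$

where, by (10),

$$
(MR_\mu x)_\mu=a\,v_\mu\,(v\cdot R_\mu x)+\frac{z^\mu\cdot TZ^TR_\mu x}{Na}.
$$

Suppose that $R_\mu x$ depends only on $\zeta$ and on the rows of $Z$ other than $\mu$. Since its entry $\mu$ is zero, the same is true of $Z^TR_\mu x$. Fact (i) then gives

$$
\|M^{-1}x-R_\mu x\|\le C\Big(|x_\mu|+\sqrt{\frac{\ln N}p}\;\|x\|\Big). \tag{C1}
$$

We first take $x=pg$. By (11), this gives $\|pk-pR_\mu g\|\le C\sqrt{\ln N}$. Let $s^{(\mu)}$ be the vector $s$ of (22) with $k$ replaced by $R_\mu g$. It does not depend on $z^\mu$. Since $\chi$ is Lipschitz, $\|s-s^{(\mu)}\|\le C\sqrt{\ln N}$, where $C$ now depends on the fixed $\delta$.

Next we take $x=s^{(\mu)}$ in (C1). It follows that $\phi^{(\mu)}:=R_\mu s^{(\mu)}$ satisfies

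$$
\|\phi-\phi^{(\mu)}\|\le C\sqrt{\ln N}.
$$

One more application of (i) gives

$$
|(F\phi^{(\mu)})_\mu|=\frac{|z^\mu\cdot\mathrm{diag}(b)Z^T\phi^{(\mu)}|}{Na}\le C\sigma\sqrt{\frac{p\ln N}N}\le C\sqrt{\frac{\ln N}p}.
$$

Together with $\|F\|\le C/\sqrt p$, these two bounds yield $\|F\phi\|_\infty\le C\sqrt{\ln N/p}\to0$.
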